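# Frame Thresholds for Black-Box Certification of Neural Polar Decoder Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many frames a distribution-free certificate needs to bound the worst decoder assembled from a library of bitwise polar predictors. The library has a fixed number $L$ of implementations at each of $K\to\infty$ positions. The certificate sees the local errors on $m$ contested frames, on which some assemblies fail and others succeed. It must bound the largest failure probability on such frames. For $m=o(K/\ln K)$, the best worst-case factor is $L$, which the shared bound of Zhu, Xu and You already attains. For $K/\ln K\ll m\ll K$, it is $[1-(1-1/L)^L]^{-1}$. This factor is reached by estimating a population linear programming (LP) value from $O(K/\ln K)$ frames, with a large accuracy-dependent constant. For $L=2$, the resulting plateau at $4/3$ ends sharply at $m\sim K/2$. The lower bounds cover all black-box procedures and are realized by constructed, untrained libraries for polar codes on the Gaussian channel.

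## I. Introduction

A bitwise neural decoder for a polar code [2] uses one predictor at each of $K$ information positions. If each predictor has $L$ implementations, such as different quantizations, there are $L^K$ possible decoders, termed assemblies. A family certificate bounds the block-error rate (BLER) of all of them from one set of frames.

Such a certificate can be valid at any sample size, but its tightness depends on $K$. This paper locates the sample sizes at which the best attainable tightness changes.

### A. Certification of Decoder Families

Zhu, Xu and You [1] give a shared bound that counts every frame on which some assembly fails. They refine it by an empirical LP, by partitioning and by exhaustive enumeration. Their limitation result is computational: exact empirical maximization is NP-hard. They give no lower bound on the number of frames required by an arbitrary certificate.

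### B. Estimation From Few Samples

Entropy and $\ell_1$ distance on $K$ symbols can be estimated to fixed accuracy from $\Theta(K/\ln K)$ samples [3]–[5]. Distance estimation corresponds to the present problem with $L=2$ and one local error per frame. The moment-matching method of [3], [4] and the alternating count weights of smoothed Good–Toulmin estimation [6] are used below. Several errors per frame couple the positions, so the target is no longer a sum over symbols.

### C. Linear Programming and Random Constraints

Finding the worst assembly is a maximum satisfiability problem [1]. For $L=2$, its LP gap is $4/3$ [7]. The basic LP governs constant-time approximation of bounded-degree constraint problems [8] and single-pass streaming with sublinear memory [9], [10]. Those algorithms either query chosen variables or read every constraint. Recursive simulation of local algorithms with fresh random samples appears in [11]. Here the certificate receives so few random constraints that a typical position may never occur.

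For uniformly random instances, the transition of maximum cut at $K/2$ edges is known [12]. Section V needs a corresponding statement for arbitrary laws and proves it by the branching-process method of [13].

### D. Contributions

For fixed $L$ and distribution-free certificates, the results are as follows.

- With $o(K/\ln K)$ contested frames, the shared bound cannot be improved in the worst case, even with unlimited computation.
- The population LP value can be estimated to any fixed accuracy from $O(K/\ln K)$ contested frames. Error frequencies and the number of errors per frame are unrestricted. The empirical refinements of [1] can require $\Omega(K)$ frames, so the possible saving has order exactly $\ln K$.
- For $L=2$, the factor $4/3$ remains optimal below $K/2$ contested frames and can be beaten above $K/2$, to first order.

The optimality of the LP value at $o(K)$ frames follows the established lifting argument of [8], [10]. A proof for this model is included.

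### E. Paper Outline

Section II gives the model and main result. Sections III and IV prove the general lower and upper bounds. Section V treats two implementations per position. Section VI discusses cost, and Section VII concludes.

### F. Notation

Let $[n]=\{1,\ldots,n\}$, and let $\mathcal S$ be the probability simplex on $[L]$. For $x_i\in\mathcal S$ and $B\subseteq[L]$, write $x_i(B)=\sum_{b\in B}x_{ib}$. Total variation is abbreviated TV. Limits are taken as $K\to\infty$ with $L\ge2$ fixed. Auxiliary symbols are local to each proof.

## II. Decoder Families and Certification Model

### A. Error Tables and Contested Frames

On a given frame, let $E_i\subseteq[L]$ contain the implementations that err at position $i$ when supplied with the transmitted prefix. The sets $E_i$ are the rows of the *error table* $E$. A sequential decoder has the correct prefix up to its first error. Hence assembly $g\in[L]^K$ fails exactly when $g_i\in E_i$ for some $i$ [1].

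A frame is *contested* if some row is nonempty and no row equals $[L]$. Let $\theta$ be the probability of this event and $P$ the conditional law of the table. Define

$$
\operatorname{opt}(P)=\max_g P(g\text{ fails}),\qquad
\operatorname{lp}(P)=\max_{x\in\mathcal S^K}\mathbb E_P\min\Big\{1,\sum_i x_i(E_i)\Big\}.
$$

Both quantities are 1-Lipschitz in TV. A uniformly random assembly shows that $1/L\le\operatorname{opt}\le\operatorname{lp}\le1$.

Let $\Delta_0$ be the probability that all assemblies fail, minus the BLER of successive cancellation (SC). The worst excess BLER, its population LP bound and the shared bound are, respectively,

$$
\Delta_0+\theta\operatorname{opt}(P),\qquad \Delta_0+\theta\operatorname{lp}(P),\qquad \Delta_0+\theta. \tag{1}
$$

The terms $\Delta_0$ and $\theta$ are estimated by binomial counts. All dependence on the assembly lies in $\operatorname{opt}(P)$.

### B. Certificates and the Optimal Factor

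Let $U$ be a possibly randomized statistic of $m$ independent tables from $P$. It is a *level-$\delta$ certificate* if $\mathbb P\{U\ge\operatorname{opt}(P)\}\ge1-\delta$ for every $P$. For a sequence $m=m(K)$, a factor $\rho$ is *achievable* if some sequence of statistics satisfies

$$
\inf_P\ \mathbb P\{\operatorname{opt}(P)\le U\le\rho\operatorname{opt}(P)\}\to1 .
$$

Let $\rho^\star$ be the infimum of the achievable factors, and put $\rho_L=[1-(1-1/L)^L]^{-1}$.

**Proposition 2.1 (Frame thresholds).** *For fixed $L\ge2$:*

1. *If $m=o(K/\ln K)$, then $\rho^\star=L$.*
2. *If $m\ln K/K\to\infty$ and $m=o(K)$, then $\rho^\star=\rho_L$.*
3. *If $m/K\to\infty$, then $\rho^\star=1$.*
4. *If $L=2$ and $m/K\to c\in(0,\infty)$, then $\rho^\star=4/3$ for $c<1/2$ and $\rho^\star<4/3$ for $c>1/2$.*

The proof is completed in Section V-C.

### C. The Population LP Gap

The next statement is the $L$-ary form of the rounding in [7]. The same constant occurs for cardinality-constrained coverage [14].

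**Proposition 2.2 (LP gap).** *Every law satisfies $\operatorname{lp}\le\rho_L\operatorname{opt}$, and some law attains equality.*

*Proof.* The function $f(u)=1-(1-1/L)^{Lu}$ is concave, with $f(0)=0$ and $f(1/L)=1/L$. Thus $\sum_bf(x_{ib})\le1$. Independently at each position, choose $b$ with probability at least $f(x_{ib})$. By subadditivity, row $i$ is hit with probability at least $f(x_i(E_i))$. The assembly therefore fails with probability at least
$$f\Big(\sum_ix_i(E_i)\Big)\ge f(1)\min\Big\{1,\sum_ix_i(E_i)\Big\}.$$
For equality, take $L$ positions with independent uniform singleton rows. Then $\operatorname{lp}=1$ and $\operatorname{opt}=f(1)$. ∎

## III. Lower Bounds for Arbitrary Certificates

### A. Lifted Laws

Fix a law $P_0$ on $k$ positions, with support $\mathcal R$. Replace each position by $t=\lfloor K/k\rfloor$ copies. Given distributions $p_{i,R}$ on $[t]$, define a law $P[p]$ as follows. Draw $R\sim P_0$, draw $a_i\sim p_{i,R}$ independently, and place row $R_i$ at position $(i,a_i)$. All other rows are empty.

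If $p_{i,R}$ does not depend on $R$, call $P[p]$ a *lift*. A lift has the same values $\operatorname{opt}$ and $\operatorname{lp}$ as $P_0$. Choices that are constant across copies give one inequality. Conditioning on $(a_1,\ldots,a_k)$ gives the other.

### B. Optimality of the Shared Bound

**Proposition 3.1 (Fewer than $K/\ln K$ frames).** *Fix $P_0$ and $\delta$, and let $m=o(K/\ln K)$. For every sequence of level-$\delta$ certificates, there are laws $P_K$ with*
$$\operatorname{opt}(P_K)\to\operatorname{opt}(P_0),\qquad \operatorname{lp}(P_K)\to\operatorname{lp}(P_0),$$
*under which $U\ge1-o(1)$ with probability at least $1-\delta-o(1)$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$ and set
$$r=|\mathcal R|,\qquad \Lambda=\ln t,\qquad D=\lceil4er\Lambda\rceil,\qquad \lambda_0=\varepsilon\Lambda/(2D^2).$$
Thus $t\lambda_0$ has order $K/\ln K$.

*Moment matching.* Let $h$ be a polynomial of degree at most $D$ with $h(0)=0$. Markov's derivative inequality gives $\max_{[0,\Lambda]}|h'|\le(2D^2/\Lambda)\max_{[0,\Lambda]}|h|$. Hence $|h|\le\varepsilon\max_{[0,\Lambda]}|h|$ on $[0,\lambda_0]$, and so $|h(\lambda_0)|\le\varepsilon\max_{[\lambda_0,\Lambda]}|h|$.

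By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[\lambda_0,\Lambda]$, of norm at most $\varepsilon$, with $\int h\,d\nu=-h(\lambda_0)$ for all such $h$. The positive measures
$$\mu^+=\delta_{\lambda_0}+(\lambda_0/\lambda)\nu^+,\qquad \mu^-=(\lambda_0/\lambda)\nu^-$$
then have equal moments of orders $2,\ldots,D$.

Define two priors on vectors in $[0,\Lambda]^{\mathcal R}$. Prior $\Pi_0$ places $\mu^+/(2r)$ on the diagonal $\{(\lambda,\ldots,\lambda)\}$ and $\mu^-/(2r)$ on each coordinate axis. Prior $\Pi_1$ interchanges $\mu^+$ and $\mu^-$. Both put their remaining mass at the origin. Their first moments agree, because each coordinate receives one copy of each measure. Hence all their mixed moments of total degree at most $D$ agree.

*Indistinguishability.* Draw independent vectors $(\lambda_{i,a,R})_R$ from one prior, one for each copy $(i,a)$. Observe independent Poisson counts with these means. Expand the Poisson probabilities as power series in the means. Terms of degree at most $D$ cancel between the priors, so the TV distance for one copy is at most
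$$\sum_{s>D}\frac{(2r\Lambda)^s}{s!}\le2^{-D}\le t^{-2}.$$
For the whole array it is at most $k/t$.

Let $p_{i,R}(a)$ be proportional to $\lambda_{i,a,R}$. In $\sum_a\lambda_{i,a,R}$, the contribution of $\mu^+$ has mean at least $t\lambda_0/(2r)$, and that of $\mu^-$ has mean at most $\varepsilon t\lambda_0/(2r)$. Each has variance at most $\Lambda$ times its mean. With probability $1-o(1)$, for every $(i,R)$, the share of $\mu^-$ is therefore at most $2\varepsilon$ and the total count exceeds $m$.

A random ordering of the counted copies is an independent sample from $p_{i,R}$. Thus the counts generate $m$ tables from $P[p]$ by a rule that does not depend on the prior.

*Separation.* Under $\Pi_0$, each $p_{i,R}$ is within $2\varepsilon$ of its normalized diagonal part, which does not depend on $R$. Hence $P[p]$ is within $2k\varepsilon$ of a lift.

Under $\Pi_1$, give each copy $(i,a)$ on axis $R$ an implementation in $R_i$, whenever $R_i$ is nonempty. This assembly fails with probability at least $1-2\varepsilon$.

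Validity forces $U\ge1-2\varepsilon$ with probability at least $1-\delta-o(1)$ under $\Pi_1$, and hence under $\Pi_0$. By averaging, the same holds for some law within $2k\varepsilon$ of a lift. Let $\varepsilon$ tend to zero sufficiently slowly. ∎

### C. Optimality of the LP Value

**Proposition 3.2 (Fewer than $K$ frames).** *Fix $P_0$ and $\delta$, and let $m=o(K)$. Under the lift of $P_0$ with uniform copies, every level-$\delta$ certificate satisfies $U\ge\operatorname{lp}(P_0)-o(1)$ with probability at least $1-\delta-o(1)$.*

Appendix A gives the proof.

Empirical optimization does not reach this value. Under the uniform lift, a sampled table shares a nonempty position with another with probability at most $km/t=o(1)$. Some assembly therefore fails on a fraction $1-o(1)$ of the sample. The empirical LP, partition and exhaustive objectives all tend to the shared value one.

### D. Realization by Polar Decoders

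A *black-box procedure* knows the code and channel and evaluates the library on $M$ channel outputs. It may choose these outputs adaptively and use any prefixes, so importance sampling is included. It does not inspect network weights.

**Proposition 3.3 (Gaussian-channel realization).** *Take polar codes on the binary-input Gaussian channel whose SC BLER tends to zero. Let $\theta=\theta_K\in(0,1]$ and $M\theta\le K$. For each $P$ there is a random library of deterministic predictors with the following properties, uniformly in $P$.*

1. *With probability $1-o(1)$, the three quantities in (1) are $\theta\operatorname{opt}(P)$, $\theta\operatorname{lp}(P)$ and $\theta$, up to $o(\theta)$.*
2. *Except with probability $o(1)$, any black-box procedure can be simulated from $\lceil M\theta+K^{2/3}\rceil$ independent tables, without knowledge of $P$.*

*Proof.* Partition the channel outputs into $H$ cells of equal probability. Label the cells independently, with the empty table with probability $1-\theta$ and otherwise with a table from $P$. On a cell labeled $T$, implementation $b$ at position $i$ reverses the SC decision if $b\in T_i$, and otherwise follows it.

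Let $S$ indicate SC failure. Each joint probability of $(T,S)$ has variance at most $1/H$ over the labels. For large $H$, their joint law is therefore within $o(\theta)$ of the product of the label law and the law of $S$, with probability $1-o(1)$.

Frames with empty $T$ contribute no excess loss. Frames with nonempty $T$ and $S=1$ have probability $o(\theta)$. On the remaining frames the error table equals $T$. This proves the first claim.

For the second, draw each label when its cell is first visited. Chebyshev's inequality bounds the number of nonempty labels. ∎

Dividing a black-box bound by $\theta$ and adding $o(1)$ thus gives a certificate in the sense of Section II. Propositions 3.1, 3.2 and 5.1 consequently apply to excess BLER, with $m=\lceil M\theta+K^{2/3}\rceil$ and $o(1)$ corrections.

## IV. Certification at the LP Value

The estimator has two parts. A constant number of conditional queries approximates the LP value in expectation. Signed weights then simulate these queries from a sample in which most of them may have no answer.

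### A. A Conditional-Query Procedure

Fix $\varepsilon\in(0,1)$ and put $w=\lceil L/\varepsilon\rceil$. Give each table $w$ slots. If it has at most $w$ nonempty rows, list their positions in the first slots. Fill all unused slots with position 1.

A *marked table* is a pair $(E,s)$, with $E\sim P$ and $s$ uniform on $[w]$. Its *anchor* is the position in slot $s$. Let $\pi$ be the law of the anchor and $P_i$ the conditional law given anchor $i$. Positions with $\pi_i=0$ are omitted. A *query at $i$* returns a fresh sample from $P_i$.

**Proposition 4.1 (Conditional queries).** *There are $Q,\kappa\le\exp(\operatorname{poly}(L/\varepsilon))$ and a procedure, independent of $P$, that starts from one table $E\sim P$ and makes $Q$ adaptive queries. Its output lies in $[0,1]$ and has mean within $3\varepsilon$ of $\operatorname{lp}(P)$. For each $q$, query $q$ is at position $i$ with probability at most $\kappa\pi_i$.*

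*Proof.* Set $\Phi_E=1$ for tables with more than $w$ nonempty rows, and $\Phi_E(x)=\min\{1,\sum_ix_i(E_i)\}$ otherwise. This raises the optimum by at most $\varepsilon$. Indeed, replacing $x_{ib}$ by $(1-\varepsilon)x_{ib}+\varepsilon/L$ gives every wide table true value one and costs each other table at most $\varepsilon$.

As a function of its slots, $\Phi_E:\mathcal S^w\to[0,1]$ is concave and $G$-Lipschitz, with $G=\sqrt{wL}$. Put $\beta=G^2/\varepsilon$ and form the Moreau envelope
$$\Psi_E(x)=\max_{z\in\mathcal S^w}\{\Phi_E(z)-\tfrac\beta2\|x-z\|^2\}.$$
It is concave and has a $\beta$-Lipschitz gradient. On $\mathcal S^w$ it satisfies $\Phi_E\le\Psi_E\le\min\{1,\Phi_E+\varepsilon/2\}$ and $\|\nabla\Psi_E\|\le2G$.

The objective $\mathbb E\Psi_E(x)$ is $w\beta$-smooth for the norm $\|x\|_\pi^2=\sum_i\pi_i\|x_i\|^2$. Projected gradient ascent in this norm is
$$x_i^{\tau+1}=\operatorname{proj}_{\mathcal S}\big(x_i^\tau+\beta^{-1}\mathbb E_{P_i}\nabla_s\Psi_E(x^\tau)\big),\tag{2}$$
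where $\nabla_s$ differentiates slot $s$. Start from uniform vectors, which are within distance one of an optimizer. After $T$ steps the objective gap is at most $w\beta/(2T)$ [15, Thm. 10.21]. Take $T=\lceil w\beta/\varepsilon\rceil$.

Define a recursive estimate $X^\tau(i)$, with $X^0(i)$ uniform. To compute $X^{\tau+1}(i)$, make $J$ queries at $i$. Call $X^\tau$ afresh at $i$ and at every slot of every returned table. Then apply (2) with these values and the sample average.

Let $e_\tau^2=\mathbb E\|X^\tau(i)-x_i^\tau\|^2$ for $i\sim\pi$. For such $i$, each returned table has law $P$, so its slots have total mean-squared error $we_\tau^2$. Projection is nonexpansive, and Minkowski's inequality gives
$$e_{\tau+1}\le(1+\sqrt w)e_\tau+\frac{2G}{\beta\sqrt J},\qquad e_0=0.$$
Choose $J=\exp(\operatorname{poly}(L/\varepsilon))$ so that $2G\sqrt w\,e_T\le\varepsilon$. Return $\Psi_E$ evaluated at calls to $X^T$ in the slots of the initial table. Its mean is within $3\varepsilon$ of $\operatorname{lp}(P)$.

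The recursion tree is fixed and has the stated size. If a position has law at most $c\pi$, a table queried there has law at most $cP$. Each of its slots then has law at most $cw\pi$. Hence $\kappa=w^T$ suffices. ∎

### B. Simulation by Signed Weights

**Proposition 4.2 (LP estimation from $O(K/\ln K)$ frames).** *For fixed $L$ and $\varepsilon$, there are $C\le\exp(\operatorname{poly}(L/\varepsilon))$ and an estimator $\widehat{\operatorname{lp}}$ using at most $CK/\ln K$ tables such that*
$$\sup_P\mathbb P\{|\widehat{\operatorname{lp}}-\operatorname{lp}(P)|>\varepsilon\}=O(\ln K/\sqrt K).$$

*Proof.* Put $D=(\ln K)/(4Q)$ and $A=2e^D$, and define
$$a(j)=1-\frac{2(-4D)^j\,j!}{(2j+2)!},\qquad j\ge0.$$
Then $a(0)=0$. The inequality $(2j+2)!\ge(2j+2)4^j(j!)^2$ gives $|1-a(j)|\le e^D/(j+1)$, so $|a(j)|\le A$. For $N$ Poisson with mean $\lambda$, the cosine series gives
$$\psi(\lambda):=\mathbb E\,a(N)=1-e^{-\lambda}\frac{\sin^2\sqrt{D\lambda}}{D\lambda}.$$
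Using also $\mathbb E(N+1)^{-1}\le1/\lambda$, we obtain
$$0\le1-\psi(\lambda)\le\min\Big\{1,\frac1{D\lambda}\Big\},\qquad
\operatorname{Var}a(N)\le\frac{A^2}\lambda,\qquad
\mathbb E\Big[\frac{a(N)^2}N;N\ge1\Big]\le\frac{2A^2}\lambda.\tag{3}$$

*Estimator.* Draw $Q$ independent batches of marked tables, each of Poisson size with mean $n$. Let $N_{q,i}$ count the tables in batch $q$ with anchor $i$. Run the procedure of Proposition 4.1 from each of $n$ further independent tables. All runs share the batches.

If query $q$ is at $i$, answer it with a uniformly chosen table anchored at $i$ in batch $q$, and multiply the weight of the run by $a(N_{q,i})$. If there is no such table, the run returns zero. Let $Y_j$ be the output of run $j$ times its weight, and let $\widehat{\operatorname{lp}}$ be the average of the $Y_j$.

*Bias.* Batch $q$ is independent of everything preceding query $q$. The weighted law of the answer at $i$ is therefore $\psi(n\pi_i)P_i$. Thus $\mathbb EY_1$ is the expectation, under exact queries, of the output times $\prod_q\psi(n\pi_{i_q})$, where $i_q$ is the queried position. By (3), the bias is at most
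$$Q\sum_i\frac{\kappa\pi_i}{Dn\pi_i}\le\frac{4Q^2\kappa K}{n\ln K}.\tag{4}$$

*Variance.* Advance two runs together, one query at a time. Suppose they query $i$ and $i'$. Let $\mathcal K$ be the weighted joint law of their answers, a signed measure of norm at most $A^2$. Let
$$\mathcal K^0=\psi(n\pi_i)\psi(n\pi_{i'})\,P_i\otimes P_{i'}.$$
Using $\mathcal K$ at every step computes $\mathbb E[Y_1Y_2]$. Using $\mathcal K^0$ computes $(\mathbb EY_1)^2$.

If $i\ne i'$, Poisson splitting gives $\mathcal K=\mathcal K^0$. If $i=i'$, the runs choose the same table with conditional probability $1/N$, where $N=N_{q,i}$. Hence (3) gives
$$\|\mathcal K-\mathcal K^0\|_1\le\operatorname{Var}a(N)+2\,\mathbb E[a(N)^2/N;N\ge1]\le\frac{5A^2}{n\pi_i}.$$

Telescope the difference, using $\mathcal K^0$ before step $q$ and $\mathcal K$ after it. The measure before step $q$ is dominated by two independent runs with exact queries. It gives mass at most $\kappa^2\pi_i^2$ to both runs querying $i$. Therefore
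$$|\operatorname{Cov}(Y_1,Y_2)|\le Q\sum_i\kappa^2\pi_i^2\frac{5A^{2Q}}{n\pi_i}=\frac{5Q\kappa^2A^{2Q}}n.$$
Also $Y_1^2\le A^{2Q}=4^Q\sqrt K$.

Take $n=\lceil4Q^2\kappa K/(\varepsilon\ln K)\rceil$. Then (4) is at most $\varepsilon$, and the estimator has variance $O(\ln K/\sqrt K)$. It uses at most $(2Q+1)n$ tables, except with exponentially small probability. Chebyshev's inequality and a rescaling of $\varepsilon$ complete the proof. ∎

The certificate is $U=\widehat{\operatorname{lp}}+\varepsilon$. After truncation, the proof uses only concavity, boundedness and Lipschitz continuity of the local functions. It therefore also estimates the basic LP value of any maximum constraint problem of fixed arity and alphabet from $O(K/\ln K)$ random constraints.

## V. The Exact Threshold for Two Implementations

Let $L=2$ and write assemblies as $z\in\{\pm1\}^K$. A nonempty row $i$ has one erring implementation $s_i\in\{\pm1\}$. For a table with two nonempty rows, the failure indicator is
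$$\tfrac34+\tfrac14(s_iz_i+s_jz_j)-\tfrac14s_is_jz_iz_j.\tag{5}$$
Associate with this table the *parity equation* $z_iz_j=-s_is_j$. It states that exactly one of the two chosen implementations errs.

### A. Below the Threshold

**Proposition 5.1 (Fewer than $K/2$ frames).** *Let $P$ choose two distinct positions and their signs uniformly, so that $\operatorname{opt}(P)=3/4$. For $m<K/2$, every level-$\delta$ certificate satisfies*
$$\mathbb P\{U\ge1\}\ge(1-\delta)^2\sqrt{1-2m/K}.$$

*Proof.* For $z\in\{\pm1\}^K$, let $P_z$ have density $1-s_is_jz_iz_j$ with respect to $P$. Then $\operatorname{opt}(P_z)=1$. Mix the $m$-sample laws over uniform $z$.

For independent uniform $z,z'$, put $u=K^{-1}\sum_iz_iz_i'$. The second moment of the mixture likelihood ratio is
$$\mathbb E\Big(1+\frac{Ku^2-1}{K-1}\Big)^m\le\mathbb Ee^{mu^2}\le(1-2m/K)^{-1/2}.$$
The last step writes $e^{mu^2}=\mathbb E_Ze^{\sqrt{2m}Zu}$ for a standard Gaussian $Z$ and uses $\mathbb Ee^{vu}\le e^{v^2/(2K)}$. The mixture gives $\{U\ge1\}$ probability at least $1-\delta$. Cauchy–Schwarz proves the claim. ∎

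### B. Above the Threshold

For the uniform law, exhaustive enumeration returns one with high probability whenever $m/K\to c<1$, because random 2-SAT is then satisfiable [16]. Testing the parity equations halves this requirement. The next result holds for arbitrary laws and is proved in Appendix B.

**Proposition 5.2 (Sampled parity equations).** *For each $\varepsilon\in(0,1)$ there is $\gamma\in(0,1)$ with the following property. Suppose a law on equations $z_iz_j=s$, with $i\ne j$, satisfies $\mathbb E[sz_iz_j]\le\gamma$ for all $z\in\{\pm1\}^K$. Then, with probability $1-o(1)$ uniformly in the law, every $z$ violates at least $\gamma K$ of $\lceil(1+\varepsilon)K/2\rceil$ independent equations.*

**Proposition 5.3 (More than $K/2$ frames).** *For $L=2$ and fixed $\varepsilon\in(0,1)$, some factor below $4/3$ is achievable with $m=\lceil(1+\varepsilon)K/2\rceil$.*

*Proof.* Take $\gamma$ from Proposition 5.2 for $\varepsilon/2$. Let $\xi>0$ be sufficiently small in terms of $\gamma$ and $\varepsilon$.

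Let $\omega$ be the probability that a table does not have exactly two nonempty rows. Let $P_2$ be the conditional law given two rows, and put
$$\ell(z)=\tfrac12\mathbb E_{P_2}(s_iz_i+s_jz_j),\qquad q(z)=-\mathbb E_{P_2}s_is_jz_iz_j,\qquad b=\max_z\ell(z).$$
Keeping one of the two rows at random gives a law with LP value $(1+b)/2$. Proposition 4.2 therefore provides an estimate $\hat b$ with error at most $\gamma/8$ from $o(K)$ two-row tables.

Say that the sample *passes* if all of the following hold.

- (i) At least $m_2=\lceil(1+\varepsilon/2)K/2\rceil$ tables have two rows.
- (ii) The estimate satisfies $\hat b\le\gamma/4$.
- (iii) Every $z$ violates at least $\gamma K$ of the first $m_2$ parity equations.

With $\widehat{\operatorname{lp}}$ accurate to $\xi/8$, set
$$U=\min\{\widehat{\operatorname{lp}}+\xi/8,\ 1-(\gamma/32)\,\mathbb I(\text{pass})\}.$$
Statements about the sample below hold with probability $1-o(1)$, uniformly in $P$.

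*Validity.* Suppose $\operatorname{opt}(P)>1-\gamma/32$. If $\omega>1/2$, condition (i) fails. If $b>3\gamma/8$, condition (ii) fails. Otherwise a worst assembly $z$ succeeds under $P_2$ with probability at most $\gamma/16$. Since $\ell(z)=P_2(\text{both err})-P_2(\text{neither errs})$, it violates a parity equation with probability
$$\ell(z)+2P_2(\text{neither errs})\le b+\gamma/8\le\gamma/2.$$
As $m_2\le K$, condition (iii) fails. Thus $U\ge\operatorname{opt}(P)$ for every $P$.

*Tightness.* If $\operatorname{lp}<(4/3-\xi)\operatorname{opt}$, then $U\le(4/3-\xi/2)\operatorname{opt}$, because $\operatorname{opt}\ge1/2$. Assume instead that $\operatorname{lp}\ge(4/3-\xi)\operatorname{opt}$. Then $\operatorname{opt}\le3/4+\xi$.

Round an LP optimizer by choosing implementation $s$ at position $i$ with probability $0.2+0.6x_{is}$. By the arithmetic–geometric mean inequality, a table with $k$ nonempty rows and LP term $y$ causes failure with probability at least
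$$1-(0.8-0.6y/k)^k.$$
This is concave in $y\in[0,1]$ and at least $0.2$ at $y=0$. At $y=1$ it equals $0.8$, $0.75$ and $0.784$ for $k=1,2,3$. For $k\ge4$ it is at least $1-0.8^4e^{-3/4}>0.8$. Hence
$$\operatorname{opt}\ge\tfrac34\operatorname{lp}+0.03\,\omega.$$
It follows that $\omega\le25\xi$ and $\operatorname{opt}(P_2)\le3/4+26\xi$.

By (5) and multilinearity, $\ell(z)/2+q(z)/4\le26\xi$ on $[-1,1]^K$. Averaging over $z$ and $-z$ gives $q\le104\xi$. Evaluating at $bz$, where $\ell(z)=b$, and using $q(z)\ge-1$ gives $b^2\le104\xi$.

For small $\xi$, conditions (i) and (ii) therefore hold, and Proposition 5.2 gives (iii). Thus $U\le1-\gamma/32$. A uniform assembly shows that $\operatorname{opt}\ge\frac34(1-25\xi)$. The ratio is again at most $4/3-\xi/2$ for small $\xi$. ∎

### C. Proof of Proposition 2.1

Statistics that achieve a factor are level-$1/4$ certificates for large $K$.

For part 1, $U=1$ achieves $L$. Proposition 3.1, applied to one position with a uniform singleton row, gives the converse.

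For part 2, Propositions 4.2 and 2.2 achieve every factor above $\rho_L$, since $\operatorname{opt}\ge1/L$. Proposition 3.2, applied to the extremal law in Proposition 2.2, gives the converse.

Part 3 follows from Hoeffding's inequality and a union bound over the $L^K$ assemblies.

For part 4, Proposition 4.2 achieves every factor above $4/3$. Proposition 5.1 excludes smaller factors when $c<1/2$, and Proposition 5.3 achieves one when $c>1/2$. ∎

## VI. Implementation Cost

Once the tables are grouped by anchor, the estimator of Proposition 4.2 performs $O(K/\ln K)$ runs, each of size independent of $K$. Its constant is exponential in a polynomial of $L/\varepsilon$, so no practical gain is claimed at the code lengths of [1]. Condition (iii) in Proposition 5.3 is checked by enumeration, and that result concerns sample size only. The lower bound in Proposition 5.1 holds at every length.

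## VII. Conclusion

For a fixed number of implementations per position, the shared bound, the population LP and exact maximization give the optimal worst-case factors in three ranges of contested sample size. The transitions occur at orders $K/\ln K$ and $K$. With two implementations, the LP factor stops being optimal at $K/2$.

It remains open whether the estimator's constant can be polynomial in $1/\varepsilon$, and where the plateau ends for $L\ge3$. The lower bounds do not cover certificates that use network weights or assume structure in a trained library.

## Appendix A: Proof of Proposition 3.2

Let $x$ optimize $\operatorname{lp}(P_0)$. For each $R\in\mathcal R$, lay arcs of lengths $x_i(R_i)$ end to end around a circle of circumference one, and use them as the events $\{g_i\in R_i\}$. This gives a law on $[L]^k$ with marginals $x_i$ and failure probability $\min\{1,\sum_ix_i(R_i)\}$. Let $\varrho_R$ be its density with respect to $\prod_ix_i$. Under this product law, $\varrho_R-1$ has zero conditional mean given any one coordinate.

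Regard the uniform lift $P$ as a law on $(R,a_1,\ldots,a_k)$. Draw independent labels $\sigma_{i,a}\sim x_i$, and let $\nu_\sigma$ have density $\varrho_\sigma=\varrho_R(\sigma_{1,a_1},\ldots,\sigma_{k,a_k})$ with respect to $P$. By the law of large numbers, $\nu_\sigma$ has mass $1+o(1)$, and assembly $\sigma$ fails on mass $\operatorname{lp}(P_0)+o(1)$, with probability $1-o(1)$.

Choose $n=o(K)$ with $n/(m+1)\to\infty$. Compare Poisson processes of intensities $nP$ and $n\nu_\sigma$. The likelihood ratio of the mixture over $\sigma$ has second moment
$$\mathbb E_{\sigma,\sigma'}e^{nH},\qquad H=\mathbb E_P[(\varrho_\sigma-1)(\varrho_{\sigma'}-1)].$$

Here $H$ is a fixed multilinear function of the empirical laws $q_i$ of the pairs $(\sigma_{i,a},\sigma'_{i,a})$, $a\in[t]$. It vanishes when at most one $q_i$ differs from $x_i\otimes x_i$. Hence $|H|\le C\sum_i\|q_i-x_i\otimes x_i\|_1^2$, where $C$ depends only on $P_0$. By Hoeffding's inequality, $t|H|$ has an exponential tail uniformly in $t$. Since $n/t\to0$, the second moment tends to one, and the TV distance tends to zero.

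With probability $1-o(1)$, each process supplies $m$ independent samples from its normalized intensity. Validity under the normalized $\nu_\sigma$ now proves the claim. ∎

## Appendix B: Proof of Proposition 5.2

Let $X$ be the minimum number of violated equations. Changing one equation changes $X$ by at most one. By the bounded-differences inequality, it suffices to prove $\mathbb EX\ge cK$ for some $c=c(\varepsilon)>0$ and all sufficiently small $\gamma$. We may use a Poisson sample of mean size $(1+\varepsilon)K/2$, which changes $\mathbb EX$ by $O(\sqrt K)$. By multilinearity, the hypothesis extends to $z\in[-1,1]^K$.

*Bounded rates.* Let $\Lambda_{ij}$ be the mean number of equations on $\{i,j\}$, and put $C=8/\varepsilon$. Split variable $i$ into $\max\{1,\lceil\sum_j\Lambda_{ij}/C\rceil\}$ copies, and assign each occurrence to a uniform copy. This preserves the hypothesis and cannot increase $X$. The number of variables grows by a factor of at most $1+\varepsilon/4$. After renaming,
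$$\sum_j\Lambda_{ij}\le C,\qquad (1+\varepsilon/2)K\le\sum_{i,j}\Lambda_{ij}\le2K.$$

Put $\alpha=(\varepsilon/(16C))^2$ and $\beta=\alpha\varepsilon/10240$. Choose an integer $r$ and $\eta>0$ such that
$$2^{K/r}\sum_{j\le\eta K}\binom Kj\le e^{\beta K/2}.\tag{6}$$
Set $\tau=\alpha/(8r^2)$, and call a pair *heavy* if $\Lambda_{ij}\ge\tau$.

*Case 1: heavy pairs contribute at least $\varepsilon K/4$ to $\sum_{i,j}\Lambda_{ij}$.* There are at least $\varepsilon K/(8C)$ heavy pairs, and each variable meets at most $C/\tau$ of them. They contain a matching of at least $c_1K$ pairs, where $c_1=\varepsilon\tau/(16C^2)$.

Let $\Lambda_{ij}^\pm$ be the rates of the two signs. Choose $z$ uniformly subject to satisfying the majority sign on each matched pair. The hypothesis gives $\sum|\Lambda^+_{ij}-\Lambda^-_{ij}|\le\gamma K$, where the sum is over the matching. For $\gamma\le c_1\tau/2$, it follows that $\sum\min\{\Lambda_{ij}^+,\Lambda_{ij}^-\}\ge c_1\tau K/4$.

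A matched pair receives both signs with probability at least $(1-e^{-\tau/2})e^{-C}\min\{\Lambda^+_{ij},\Lambda^-_{ij}\}$. Each such pair forces a separate violation. Thus $\mathbb EX\ge cK$.

*Case 2: heavy pairs contribute less than $\varepsilon K/4$.* Reserve a fraction $\varepsilon/20$ of every rate for an independent second sample. The first sample consists of the remaining equations on pairs that are not heavy. Its symmetric rate matrix $A$ satisfies
$$A_{ij}\le\tau,\qquad \sum_jA_{ij}\le C,\qquad \sum_{i,j}A_{ij}\ge(1+\varepsilon/8)K.$$

Consider the multitype Poisson branching process with mean matrix $A$, and let $f_i$ be its survival probability from type $i$. We use three standard facts about such processes with finitely many types (see [13]).

- The survival probabilities satisfy $f_i=1-e^{-(Af)_i}$.
- Conditioned on extinction, the process is Poisson with mean matrix $A\operatorname{diag}(1-f)$.
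- A Poisson branching process that dies out almost surely from every type has a mean matrix of spectral radius at most one.

The symmetric matrix with entries $A_{ij}\sqrt{(1-f_i)(1-f_j)}$ therefore has spectral radius at most one. Testing it on the all-ones vector gives
$$K\ge\sum_{i,j}A_{ij}(1-f_i-f_j)\ge(1+\varepsilon/8)K-2C\sum_if_i .$$
Hence $\sum_if_i\ge\sqrt\alpha K$. Since $Af\ge f$, we obtain $f^\top Af\ge\sum_if_i^2\ge\alpha K$.

Let $V$ contain the variables in components of size at least $r$ in the first sample. Exploring a component is the same as running the branching process and deleting repeated types. Before $r$ types have been found, a repetition occurs with probability at most $r^2\tau$. Thus $\mathbb P(i\in V)\ge f_i-r^2\tau$. The events $\{i\in V\}$ are increasing, so they are positively correlated by Harris's inequality. Therefore
$$\mathbb E\sum_{i,j\in V}A_{ij}\ge\alpha K-4r^2\tau K=\alpha K/2.$$
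The sum is at most $2K$, so it is at least $\alpha K/4$ with probability at least $\alpha/8$.

Condition on such a first sample. A fresh equation lies inside $V$ with probability at least $\alpha/8$. Apply the hypothesis to vectors that vanish outside $V$. For $\gamma\le\alpha/16$, every assignment on $V$ then violates a fresh equation inside $V$ with probability at least $\alpha/32$. The second sample has mean size at least $\varepsilon K/40$. Its number of such violations is thus Poisson with mean at least $8\beta K$, and is below $4\beta K$ with probability at most $e^{-\beta K}$.

Finally, consider assignments that violate at most $\eta K$ equations of the first sample. Each is determined on $V$ by one sign per component and its violated edges in a fixed spanning forest. By (6), there are at most $e^{\beta K/2}$ such restrictions. A union bound gives $X\ge\min\{\eta,4\beta\}K$ with probability at least $\alpha/16$, for large $K$. ∎
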